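\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fg}{\mathfrak{g}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{\bf The Cost of Mode- and Terrain-dependent Breakdowns in Occasionally
Observed Piecewise-deterministic Markov Processes}
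\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gee and Vladimirsky showed how to control a process with $M$ hidden modes without
discretizing the belief simplex. Their method needs constant switching rates and a
termination rate that depends on the mode or on the position, but not on both.
We determine the price of removing the last restriction for a rover with constant
speeds and no mode observations. The rover passes through $M$ hidden levels of wear
at constant rates and breaks down at rate $\gamma_i\theta(\x)$, where $\theta$ is the
roughness of the terrain. Fix any positive rational rates outside an algebraic
hypersurface. Under the Strong Exponential Time Hypothesis (SETH), the minimal
expected travel time on polygonal maps of size $N$ cannot be found to within $\eps$
in time $N^{O(1)}\eps^{-(M-1)/2+\delta}$ for any $\delta>0$. This holds even if
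$\theta$ is arbitrarily close to a constant, together with any fixed number of its
derivatives. For Lipschitz terrain and bounded distance to the target, we give an
algorithm with running time $N^{O(1)}\eps^{-M/2-O(M/\log M)}$. Under SETH, the optimal
exponent for these rovers is therefore $(1+o(1))M/2$. Without any complexity
hypothesis, we also show that they may need $\eps^{-(M-1)/2}$ different plans, up to
logarithmic factors, at a single position and time, and that this exponent is sharp.
\end{abstract}

\section{Introduction}

Mode-switching piecewise-deterministic Markov processes (PDMPs) \cite{Davis} describe
systems whose operating conditions change abruptly at random times. In many
applications these changes go unnoticed. A rover, for example, may accumulate wear
that has no effect on its speed but makes a breakdown more likely. Its planner must
then work with a \emph{belief}, a probability distribution over the $M$ modes, and
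dynamic programming acquires $M-1$ additional dimensions.

Gee and Vladimirsky \cite{GV} identified a class of occasionally observed PDMPs in
which one additional dimension is enough. If the planner's choices do not affect the
belief, it is determined by the last observed mode and the time since that
observation. Their approach allows a breakdown rate $\gamma_i$ that depends on the
mode, or a rate $\gamma(\x)$ that depends on the position. It does not allow
$\gamma_i(\x)$, since surviving a rough route says more about the rover than
surviving a smooth one. Remark~7 of \cite{GV} points out this limitation and states,
without a lower bound, that programming on the full belief space is then needed.

There are reasons to hope for something better. The most natural rate is a product
$\gamma_i\theta(\x)$ of the rover's fragility and the roughness of the terrain. A
trajectory then affects the belief only through one scalar function of time. In the
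absence of mode switches, the single number $\int\theta\,dt$ determines the belief
for every $M$. One might expect a few such numbers to be enough in general, at least
when $\theta$ is smooth and nearly constant.

We show that they are not, and we find the correct cost. Our setting is an $M$-mode
version of the rover in \cite[\S5.4]{GV}, with constant switching rates, constant
speeds and no mode observations. The rover is fixed in advance. The input is an
accuracy $\eps$ and a polygonal map of size $N$ with Lipschitz roughness and bounded
distance to the target. The lower bounds require the rates to lie outside an
algebraic hypersurface.
\begin{itemize}
\item Under SETH, no algorithm runs in time $N^{O(1)}\eps^{-(M-1)/2+\delta}$ with
$\delta>0$, even for nearly constant roughness (Theorem~\ref{thm:time}).
\item Unconditionally, the number of plans needed at one position and time is
$\eps^{-(M-1)/2}$ in the worst case, up to logarithmic factors
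(Theorem~\ref{thm:plans}). Under the assumptions of \cite{GV}, one plan for each
initial mode is enough.
\item There is an algorithm with running time $N^{O(1)}\eps^{-M/2-O(M/\log M)}$
(Theorem~\ref{thm:upper}). To leading order in the exponent, this is the square root
of the size of a belief grid with spacing $\eps$.
\end{itemize}
The main step is to show that small variations of one scalar field can prescribe
every entry above the diagonal in the matrix that propagates beliefs and costs. We
use this freedom to make the rover add vectors in $\Z^{M-1}$ as it chooses its way
around obstacles. Its expected delay is proportional to the squared length of their
sum.

Section~\ref{sec:background} defines the problem and reviews earlier complexity
results. Section~\ref{sec:lower} contains the construction and the lower bounds,
followed by extensions to paid observations and to terrain-dependent wear. The
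algorithm is described in Section~\ref{sec:numerics}, and
Section~\ref{sec:conclusion} lists limitations and open questions.

\section{Background}\label{sec:background}

\subsection{A Rover with Terrain-dependent Breakdowns}

A \emph{rover} is given by $M\ge2$ and positive rational numbers
$\lambda_1,\dots,\lambda_{M-1},\gamma_1,\dots,\gamma_M$. Its hidden mode moves from
$i$ to $i+1$ at rate $\lambda_i$, and $\Lambda$ denotes the resulting rate matrix. In
mode $i$ and at position $\x$, it breaks down at rate $\gamma_i\theta(\x)$. The
breakdown is observed and reduces the top speed from $1$ to $1/2$. The goal is to
reach a target $\Gamma$ in the least expected time. We write $\dist$ for the
shortest-path distance in the domain $\bar\Omega$ and put $z(\x)=\dist(\x,\Gamma)$.
In the notation of \cite[\S3.5]{GV}, we have $f=K=1$, $\psi=0$ and $\phi=2z$.

\begin{assumption}\label{a:map}
A \emph{map} consists of the following data.
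\begin{enumerate}
\item A closed connected polygonal region $\bar\Omega\subset[0,1]^2$, possibly with
holes, and a triangulation of it with rational vertices.
\item A starting vertex $\x_0$ and a union of triangles $\Gamma$, with $z\le2$ on
$\bar\Omega$.
\item A continuous $\theta:\bar\Omega\to[1/2,2]$ with $|\nabla\theta|\le1$, given on
each triangle by the list of rational coefficients of a polynomial.
\end{enumerate}
\end{assumption}

The size $N$ of a map is the number of bits in its description. Algorithms are
deterministic, and running times count bit operations on a random-access machine.
Implied constants may depend on the rover and on the smoothness order $\nu$
introduced below, but never on the map or on $\eps$.

A \emph{trajectory} is a $1$-Lipschitz curve $\y:[0,T_G]\to\bar\Omega$ that ends in
$\Gamma$. It is followed until the breakdown time $T_R$, after which the rover takes
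a shortest path. For an initial belief $\q$, let $r_i(t)$ be the probability of being
unbroken and in mode $i$ at time $t$. The row vector $\br$ satisfies
\begin{equation}\label{eq:r}
\br'(t)=\br(t)\bigl(\Lambda-\theta(\y(t))\diag(\bgamma)\bigr),\qquad \br(0)=\q.
\end{equation}
The survival probability is $S(t)=\br(t)\one$ and the belief is $\br(t)/S(t)$. With
$g(t)=t+2z(\y(t))$, the expected travel time is
\begin{equation}\label{eq:J}
J_{\q}(\y)=\E\,g\bigl(\min\{T_R,T_G\}\bigr)
=g(0)+\int_0^{T_G}g'S\,dt
=\int_0^{T_G}\br\,\bigl(\one+2z(\y)\theta(\y)\bgamma\bigr)\,dt .
\end{equation}
Let $w(\x,\q)$ be its infimum over trajectories from $\x$. Such a trajectory is
\emph{$\eps$-optimal for $\q$} if $J_\q(\y)\le w(\x,\q)+\eps$. We write
$J=J_{\be_1}$, and the computational problem is to approximate $w(\x_0,\be_1)$.

If two roughness histories $\theta(s),\tilde\theta(s)\ge1/2$ are used in
\eqref{eq:r}, Duhamel's formula gives
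\begin{equation}\label{eq:stab}
|S(t)-\tilde S(t)|\le\gamma_{\max}\,t\,e^{-\gamma_{\min}t/2}\,
\sup_{s\le t}|\theta(s)-\tilde\theta(s)|.
\end{equation}
Since $|g'|\le3$, the cost is Lipschitz in $\theta$ for the supremum norm, uniformly
over all trajectories. We will also need a bound on the horizon.

\begin{lemma}\label{lem:horizon}
Every trajectory from $\x$ can be replaced by one with $T_G\le2z(\x)$ without
increasing $J_\q$ for any $\q$.
\end{lemma}
\begin{proof}
Let $t_*$ minimize $g$, and follow a shortest path at full speed after $t_*$. Nothing
changes if $T_R<t_*$. Otherwise the new travel time is at most $g(t_*)$ and the old
one is at least $g(t_*)$. The new arrival time is
$t_*+z(\y(t_*))\le g(t_*)\le g(0)=2z(\x)$.
\end{proof}

\subsection{The Complexity of Belief-state Programming}

Planning without observations has long been known to be NP-hard, both for searchers
\cite{TW} and for finite Markov decision processes \cite{PT}. Later work established
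inapproximability \cite{LGM}, quasipolynomial lower bounds with informative
observations \cite{GMR}, and hardness for a class of policies with intermittent exact
observations \cite{Bovy}. In those reductions the hidden system is part of the input
and its number of states grows. They do not identify the exponent of $1/\eps$ for a
fixed system.

Two other results are closer in form. Chow and Tsitsiklis \cite{CT} bound the number
of queries needed to learn the data of a control problem on a high-dimensional state
space. That argument does not apply here, since all our data live in the plane.
Gaubert, McEneaney and Qu \cite{GMQ} show that a family of max-plus methods needs on
the order of $\eps^{-d/2}$ basis functions in dimension $d$. Their exponent has the
same origin as ours, the approximation of convex bodies. However, it concerns one
representation of an entire value function, and does not restrict algorithms that
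compute a single value.

Our running time bound rests on the following result. SETH asserts that for every
$\delta>0$ there is a $k$ such that $k$-SAT with $n$ variables cannot be solved in
time $O(2^{(1-\delta)n})$. Subset Sum asks whether some of $n$ given positive
integers add up to $T$.

\begin{prop}[Abboud, Bringmann, Hermelin and Shabtay \cite{ABHS}]\label{prop:abhs}
Under SETH, Subset Sum cannot be solved in time $T^{1-\delta}n^{O(1)}$ for any
$\delta>0$.
\end{prop}

Encoding Subset Sum by a chain of two-way choices, and splitting numbers into blocks
of digits, are standard for multicriteria shortest paths; see \cite{ABHS}.
Heisenberg matrices have been used to encode quadratic equations in knapsack problems
for groups \cite{KLZ}. Our task is to realize these devices with a rover that we may
not design and with a single, nearly constant field.

\section{Lower Bounds}\label{sec:lower}

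\subsection{Nondegenerate Rovers}

Consider the $(M+1)\times(M+1)$ upper triangular matrices
\[
G=\begin{pmatrix}\Lambda-\diag(\bgamma)&\one\\0&0\end{pmatrix},\qquad
B=-\diag(\gamma_1,\dots,\gamma_M,0).
\]
The \emph{transfer matrix} of a roughness history $1+u(t)$ is the solution of
\begin{equation}\label{eq:P}
P'=P\,(G+uB),\qquad P(0)=I .
\end{equation}
For a rover that starts in mode $1$, the first row of $P(t)$ is
$\bigl(\br(t),\int_0^tS\bigr)$.

Let $\fn$ be the space of strictly upper triangular matrices, and let
$\fg=\R B+\fn$. Its dimension is $D=M(M+1)/2+1$. Define $B_0=B$ and
$B_{j+1}=GB_j-B_jG$, all of which lie in $\fg$. We call the rover
\emph{nondegenerate} if $B_0,\dots,B_{D-1}$ form a basis of $\fg$. This is a version
of the ad-condition of geometric control \cite{JQ}. It says that one determinant,
which is a polynomial in the rates, is nonzero.

\begin{prop}\label{prop:generic}
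For every $M\ge2$, this polynomial is not identically zero.
\end{prop}
\begin{proof}
The eigenvalues of $G$ are $-d_i$, where $d_i=\lambda_i+\gamma_i$ for $i<M$,
$d_M=\gamma_M$ and $d_{M+1}=0$. When they are distinct, $V^{-1}GV$ is diagonal for a
unique $V\in I+\fn$. Write $V^{-1}BV=B+\sum_{i<j}\beta_{ij}E_{ij}$, where the
$E_{ij}$ are matrix units. Then
\[
V^{-1}B_kV=\sum_{i<j}(d_j-d_i)^k\beta_{ij}E_{ij},\qquad k\ge1 .
\]
By the Vandermonde determinant, the rover is nondegenerate if the differences
$d_j-d_i$ with $i<j$ are distinct and nonzero and all $\beta_{ij}$ are nonzero. Use
$d_1,\dots,d_M,\gamma_1,\dots,\gamma_{M-1}$ as linear coordinates for the rates. The
differences are distinct nonzero linear forms, so it remains to check that each
$\beta_{ij}$ is a nonzero rational function.

For $i<j\le M$, solving the bidiagonal equations for the left and right eigenvectors
gives
\[
\beta_{ij}=-\lambda_i\cdots\lambda_{j-1}\sum_{k=i}^{j}
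\frac{\gamma_k}{\prod_{l=i+1}^{k}(d_l-d_i)\,\prod_{l=k}^{j-1}(d_l-d_j)} .
\]
The sum is affine in the coordinate $\gamma_i$ with a nonzero coefficient. For
$j=M+1$, take all $\lambda_l=0$ and distinct positive $\gamma_l$. Then
$V=I+\sum_{i\le M}\gamma_i^{-1}E_{i,M+1}$ and $\beta_{i,M+1}=-1$.
\end{proof}

For example, the rates in \cite[\S5.4]{GV} are $\lambda_1=5$ and
$\bgamma=(1,12.33)$. The three differences are $6.33$, $-6$ and $-12.33$. Moreover,
$\beta_{12}=-5\cdot11.33/6.33$, $\beta_{23}=-1$ and
$\beta_{13}=-(1+5/12.33)/6-5/6.33$. These rates are therefore nondegenerate.

In the rest of Section~\ref{sec:lower} we fix a nondegenerate rover and an integer
$\nu\ge1$.

\subsection{Prescribing the Effect of a Band of Terrain}

\begin{lemma}\label{lem:steer}
Let $\ell>0$ be sufficiently small, and let $Y\in\fn$ satisfy $\|Y\|\le\ell^{2D}$.
There is a polynomial $u$ of bounded degree, vanishing with its first $\nu$
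derivatives at $0$ and $\ell$, such that
\[
P(\ell)=(I+Y)e^{\ell G}\qquad\text{and}\qquad
\|u\|_{C^\nu[0,\ell]}=O(\ell^{-D-\nu}\|Y\|).
\]
Given a rational $\ell$ and access to the bits of $Y$, one can find a rational
polynomial with the same end conditions and within $2^{-m}$ of $u$ in $C^\nu$, in
time polynomial in $m$ and the bit length of $\ell$.
\end{lemma}
\begin{proof}
The matrix $Z(t)=P(t)e^{-tG}$ satisfies $Z'=uZB(t)$ and $Z(0)=I$, where
\[
B(t)=e^{tG}Be^{-tG}=\sum_{j\ge0}B_j\frac{t^j}{j!}\ \in\ B+\fn .
\]
Thus $Z(\ell)$ is upper triangular with diagonal $\exp(B\int_0^\ell u)$.

Choose rational polynomials $p_0,\dots,p_{D-1}$, divisible by $(s(1-s))^{\nu+1}$,
such that $\int_0^1p_j(s)s^i/i!\,ds=\delta_{ij}$ for $0\le i,j<D$. They exist because
the Gram matrix of $1,s,\dots,s^{D-1}$ with that weight is invertible. For
$X=\sum_{j<D}c_jB_j\in\fg$, put
\[
u_X(t)=\sum_{j<D}c_j\,\ell^{-j-1}p_j(t/\ell),\qquad
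\Phi(X)=B\int_0^\ell u_X\,dt+\Pi Z(\ell)\ \in\ \fg .
\]
Here $Z$ is computed with $u=u_X$, and $\Pi$ takes the strictly upper triangular
part.

Expand $Z(\ell)$ in iterated integrals. The part of $\Phi$ that is linear in $X$ is
\[
\int_0^\ell u_X(t)B(t)\,dt=\sum_{j<D}c_j\bigl(B_j+O(\ell^{D-j})\bigr)
=X+O(\ell\|X\|).
\]
Since $\|u_X\|_{L^1}=O(\ell^{1-D}\|X\|)$, the sum of the remaining terms has
Lipschitz constant $O(\ell^{2-2D}\ell^{2D})=O(\ell^2)$ on the ball
$\|X\|\le2\ell^{2D}$. Also $\Phi(0)=0$. For small $\ell$, the map
$X\mapsto X+Y-\Phi(X)$ is therefore a $\frac12$-contraction of the ball
$\|X\|\le2\|Y\|$ into itself. Its fixed point satisfies $\Phi(X)=Y\in\fn$. This
forces $\int u_X=0$, and hence $Z(\ell)=I+Y$. The $C^\nu$ bound follows from the
formula for $u_X$.

For the last statement, perform $O(m+\log(1/\ell))$ iterations with that many bits of
precision. After time is rescaled to $[0,1]$, the coefficients of \eqref{eq:P} are
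polynomials of bounded degree and size. Each value of $\Phi$ can thus be obtained
from $O(m+\log(1/\ell))$ terms of a Taylor series.
\end{proof}

\subsection{A Corridor with Pillars}\label{sec:corridor}

We next build a domain with $2^n$ shortest paths. In local coordinates $(x_1,x_2)$, a
\emph{block} is the union of a chamber, from which a square pillar is removed, and a
short passage:
\[
\Bigl(\bigl([0,7]\times[-1,8]\bigr)\setminus(3,4)^2\Bigr)\ \cup\ [7,8]^2 .
\]
The chamber's entrance is $\{0\}\times[-1,0]$ and its exit is $\{7\}\times[7,8]$.
Place $n$ blocks side by side, reflecting every second one by $x_2\mapsto7-x_2$, so
that each passage ends at the next entrance. Let $\x_0$ be the point $(0,0)$ of the
first block, and let $\Gamma$ be a unit square that continues the last passage.

Each block contains two polygonal paths of length $5+5+1=11$:
\[
+:\ (0,0)\to(3,4)\to(7,7)\to(8,7),\qquad
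-:\ (0,0)\to(4,3)\to(7,7)\to(8,7).
\]
The functions $p^+=(3x_1+4x_2)/5$ and $p^-=(4x_1+3x_2)/5$ have unit gradients and
measure arc length on their first segments. Inside the chamber, define two disjoint
\emph{bands},
\[
\{x_1\le3,\ \tfrac{22}5\le p^+\le\tfrac{24}5\}\qquad\text{and}\qquad
\{x_2\le3,\ \tfrac{22}5\le p^-\le\tfrac{24}5\},
\]
labeled $+$ and $-$. The \emph{depth} of a point of a band is
$\xi=p^\pm-\frac{22}5$. The first band joins the pillar to the wall $x_1=0$, and the
second joins it to the wall $x_2=-1$. Together they separate the entrance from the
exit. So in every block, each trajectory from $\x_0$ \emph{crosses} a band: it moves
inside that band from depth zero to full depth. Each of the two paths above crosses
its own band and avoids the other.

Now scale all lengths, including depths, by $1/(11n)$, and translate the domain into
the unit square. For large $n$ we have $z\le2$. Each $\sigma\in\{+,-\}^n$ defines a
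unit-speed \emph{route} $\y_\sigma$ of duration $1$. It is in a band of block $k$
during $[s_k,s_k+\ell]$, where
\[
s_k=(k-\tfrac35)/n,\qquad \ell=2/(55n).
\]

\begin{lemma}\label{lem:geom}
We have $z(\x_0)=1$. If $\x$ has depth $\xi$ in a band of block $k$, then
$\dist(\x_0,\x)\ge s_k+\xi$ and $z(\x)\ge1-s_k-\xi$.
\end{lemma}
\begin{proof}
We use unscaled local coordinates. The entrance and both bands lie in
$\{x_1+x_2<7\}$. A path from any of them to the exit therefore contains a point $\x'$
of the chamber with $x_1'+x_2'=7$. If $x_1'\le3$, then $p^+(\x')\ge5$. Otherwise
$x_1'\ge4$ and $p^-(\x')\ge5$. Both $p^\pm$ are nonpositive on the entrance, so $\x'$
is at distance at least $5$ from it. By the central symmetry of the chamber, the same
holds for the exit. Passing through a block thus requires length at least $11$, which
proves the first claim.

A point $\x$ of band $+$ is at distance at least $p^+(\x)$ from the entrance. Also
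$|\x-\x'|\ge5-p^+(\x)$. This is clear if $x_1'\le3$, and otherwise
$|\x-\x'|\ge1>5-p^+(\x)$. For band $-$, exchange the coordinates. Adding the lengths
needed for the passage and the other blocks gives both inequalities.
\end{proof}

\begin{prop}\label{prop:encode}
Let $n$ be sufficiently large, and let $\ba_k^\pm\in\Z^{M-1}$, $k=1,\dots,n$, have
entries bounded in absolute value by an integer $H\ge1$. Put
$\rho=H^{-1}n^{-(2D+\nu+2)}$. There is a piecewise polynomial $\theta$ of bounded
degree on the corridor, with $\|\theta-1\|_{C^\nu}=O(n^{-2})$, for which the
following hold.
\begin{enumerate}
\item[(a)] With $J_0=2-(e^G)_{1,M+1}$, every route satisfies
\[
J(\y_\sigma)=J_0+\frac{\rho^2}{2}\Bigl|\sum_{k=1}^n\ba_k^{\sigma_k}\Bigr|^2 .
\]
\item[(b)] If a trajectory $\y$ from $\x_0$ crosses band $\sigma_k$ of block $k$ for
every $k$, then $J(\y)\ge J(\y_\sigma)$.
\end{enumerate}
\end{prop}
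\begin{proof}
\textbf{The terrain.} Write the last column of $e^G$ as $(\omega_1,\bar\omega,1)$
with $\bar\omega\in\R^{M-1}$. For $\ba\in\R^{M-1}$, define
\[
U(\ba)=\begin{pmatrix}
1&\ba^\top&-\frac12|\ba|^2-\ba\cdot\bar\omega\\
0&I&-\ba\\
0&0&1\end{pmatrix}.
\]
Direct multiplication gives
\begin{equation}\label{eq:U}
U(\ba)U(\ba')=U(\ba+\ba'),\qquad
\bigl(U(\ba)e^G\bigr)_{1,M+1}=\omega_1-\tfrac12|\ba|^2 .
\end{equation}
The matrices $Y_k^\pm=e^{-s_kG}U(\rho\ba_k^\pm)e^{s_kG}-I$ lie in $\fn$ and have norm
$O(n^{-(2D+\nu+2)})$. For large $n$, Lemma~\ref{lem:steer} provides corresponding
profiles $u_k^\pm$ with $C^\nu$ norm $O(n^{-2})$. Extend them by zero outside
$[0,\ell]$. Set $\theta=1+u_k^\pm(\xi)$ on the bands of block $k$ and $\theta=1$
elsewhere. The only edges of a band that are not walls are at depths $0$ and $\ell$,
so $\theta\in C^\nu(\bar\Omega)$.

\textbf{Part (a).} The transfer matrix across the $k$th band of a route is
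$e^{-s_kG}U(\rho\ba_k^{\sigma_k})e^{(s_k+\ell)G}$. Between the bands the generator is
$G$. The product telescopes to
\[
P(1)=U(\rho\ba_1^{\sigma_1})\cdots U(\rho\ba_n^{\sigma_n})\,e^G .
\]
Routes are shortest paths, so $g(t)=2-t$. By \eqref{eq:J},
$J(\y_\sigma)=2-\int_0^1S=2-P_{1,M+1}(1)$. Now apply \eqref{eq:U}.

\textbf{Part (b).} Let $T_G=1+\Delta$, where $\Delta\ge0$, and put
$\bar\Delta=\min\{\Delta,1\}$. We first show that
\begin{equation}\label{eq:close}
\sup_{t\le1}|\theta(\y(t))-\theta(\y_\sigma(t))|=O(\bar\Delta/n).
\end{equation}
This is immediate if $\Delta\ge1$. Otherwise let $L=O(n^{-2})$ be a common Lipschitz
constant of the profiles. By Lemma~\ref{lem:geom}, whenever $\y(t)$ has depth $\xi$
in a band of block $k$,
\begin{equation}\label{eq:sync}
\xi\le t-s_k\le\xi+\Delta .
\end{equation}
Suppose that $\y$ crosses band $\sigma_k$ during $[t_1,t_2]$. Then
$t_1\le s_k+\Delta$ and $t_2\ge s_k+\ell$. We compare the contribution of block $k$
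to $\theta(\y(t))-1$ with its contribution $u_k^{\sigma_k}(t-s_k)$ along the route.
\begin{itemize}
\item For $t\in[t_1,t_2]$, they differ by at most $L\Delta$, by \eqref{eq:sync}.
\item For $t<t_1$, we have $t-s_k\le\Delta$, and $\y(t)$ can be in either band only
at depth at most $\Delta$. Both contributions are at most $L\Delta$ in absolute
value.
\item For $t>t_2$, the second contribution is zero, and $\y(t)$ can be in either band
only at depth at least $\ell-\Delta$. The first is again at most $L\Delta$ in
absolute value.
\end{itemize}
Summing over $k$ proves \eqref{eq:close}.

Along $\y$ we have $g(t)\ge\max\{2-t,\,t\}$. Hence
\[
g\bigl(\min\{T_R,T_G\}\bigr)\ \ge\
2-\min\{T_R,1\}+\bar\Delta\cdot 1_{[T_R\ge1+\bar\Delta]} .
\]
The last event has probability at least $e^{-4\gamma_{\max}}$, and
$\E\min\{T_R,1\}=\int_0^1S$. Using \eqref{eq:stab} and \eqref{eq:close}, we obtain
\[
J(\y)\ \ge\ J(\y_\sigma)-O(\bar\Delta/n)+e^{-4\gamma_{\max}}\bar\Delta
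\ \ge\ J(\y_\sigma)
\]
for large $n$.
\end{proof}

\subsection{Running Time}

\begin{theorem}\label{thm:time}
Fix a nondegenerate rover with $M\ge2$ modes, an integer $\nu\ge1$, and
$\delta,\zeta>0$. Under SETH, no algorithm computes $w(\x_0,\be_1)$ to within $\eps$
in time
\[
N^{O(1)}\,\eps^{-(M-1)/2+\delta},
\]
even on maps with $\|\theta-1\|_{C^\nu}\le\zeta$. The same holds for finding an
$\eps$-optimal polygonal trajectory.
\end{theorem}
\begin{proof}
We may assume $\delta<(M-1)/2$. Take a Subset Sum instance with $n'$ numbers, all at
most the target $T$. Let $b$ be the least integer with $b^{M-1}>T$. Let $\ba_k^+$ be
the vector of base-$b$ digits of the $k$th number, and let $\ba_k^-=0$. Denote the
digits of $T$ by $T_0,\dots,T_{M-2}$. A subset adds up to $T$ exactly when its digit
vectors add up to
\[
\mathbf t=(T_j+bc_{j+1}-c_j)_{j=0}^{M-2}
\]
for some carries $c_j\in\{0,\dots,n'\}$ with $c_0=c_{M-1}=0$. We try all
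$(n'+1)^{M-2}$ choices of carries. For each of them, append a block with
$\ba^+=\ba^-=-\mathbf t$, and a bounded number of blocks with $\ba^\pm=0$ to make $n$
large enough. We can take $H=O(nT^{1/(M-1)})$.

By Proposition~\ref{prop:encode}, the optimal value is $J_0$ if some choice of
vectors adds up to zero, and is at least $J_0+\rho^2/2$ otherwise. Put
$\eps=\rho^2/10$. By Lemma~\ref{lem:steer} and \eqref{eq:stab}, we can replace the
profiles by rational ones while changing the cost of every trajectory by at most
$\eps$. This takes time polynomial in $n$ and $\log T$. It produces a map that
satisfies Assumption~\ref{a:map} and $\|\theta-1\|_{C^\nu}\le\zeta$.

An $\eps$-approximate value for this map is at most $J_0+0.2\rho^2$ in the first case
and at least $J_0+0.3\rho^2$ in the second. The constant $J_0$ is computed from the
exponential series, so we can tell the cases apart. Similarly, in the first case an
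$\eps$-optimal trajectory costs at most $J_0+3\eps$ on the unrounded terrain. By
Proposition~\ref{prop:encode}, the bands it crosses then give a solution, which can
be checked.

Finally, $1/\eps\le n^{O(1)}T^{2/(M-1)}$. The assumed algorithm would solve Subset
Sum in time $(n\log T)^{O(1)}\,T^{1-2\delta/(M-1)}$, contradicting
Proposition~\ref{prop:abhs}.
\end{proof}

The reduction runs in polynomial time. So if $\eps$ is given in binary, the problem
is NP-hard already for two modes with the rates used in \cite{GV}.

\subsection{The Number of Plans}

The next result concerns any attempt to replace the belief by a coarser summary of
the past. It needs no complexity hypothesis, and we allow $\theta$ to have real
coefficients.

\begin{theorem}\label{thm:plans}
Fix a nondegenerate rover and $\nu\ge1$, and let $\eps>0$ be sufficiently small.
\begin{enumerate}
\item[(a)] There is a map with $O(\log(1/\eps))$ pillars and
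$\|\theta-1\|_{C^\nu}=O(\log^{-2}(1/\eps))$ that has at least
\[
\eps^{-(M-1)/2}\big/\log^{O(1)}(1/\eps)
\]
optimal trajectories from $(\x_0,\be_1)$ with the following property. All of them
are at the same point $\x_*$ at time $1/2$, but no trajectory from $\x_*$ is
$\eps$-optimal for two of the resulting beliefs.
\item[(b)] For every map and every point $\x$, there is a set of
$O(\eps^{-(M-1)/2})$ trajectories from $\x$ that contains an $\eps$-optimal one for
every belief.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $n=2(M-1)m$, $H=2^m$ and all $\ba_k^-=0$. In the first $n/2$ blocks, let
$\ba_k^+$ run through the vectors $2^i\be_j$ with $0\le i<m$ and $1\le j<M$. In the
remaining blocks use their negatives. Choose the largest $m$ with $\rho^2/2>\eps$.
Then $m=\Theta(\log(1/\eps))$ and $2^m\ge\eps^{-1/2}/\log^{O(1)}(1/\eps)$.

The first halves of routes are indexed by their sums
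$\ba\in\{0,\dots,2^m-1\}^{M-1}$, and they all end at the same point $\x_*$. Each
extends to a route with total sum zero, which is optimal by
Proposition~\ref{prop:encode}.

Now fix a trajectory from $\x_*$. Select a band that it crosses in each remaining
block, and let $-\ba'$ be the sum of the corresponding vectors. If this trajectory is
$\eps$-optimal for the belief produced by the half-route $\ba$, their concatenation
costs at most $J_0+S(1/2)\eps\le J_0+\eps$. By Proposition~\ref{prop:encode}, it also
costs at least $J_0+\rho^2|\ba-\ba'|^2/2$. So $\ba=\ba'$.

(b) By Lemma~\ref{lem:horizon}, it is enough to consider $T_G\le4$. We have
$J_\q(\y)=\q\cdot\alpha(\y)$, where $\alpha_i(\y)=J_{\be_i}(\y)$, and these vectors
form a bounded subset of $\R^M$. Take a finite $\eps$-net in that subset. Every
finite set in $\R^M$ has a subset of $O(\eps^{-(M-1)/2})$ points that retains at
least a fraction $1-\eps$ of its width in every direction
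\cite{AHV}, \cite[Theorem~1.1]{AFM}. Passing to such a subset of the net raises
$\inf\q\cdot\alpha$ by $O(\eps)$ for every $\q$. Rescaling $\eps$ completes the
proof.
\end{proof}

\begin{rem}[Paid observations]
Theorem~\ref{thm:time} remains true if exact mode observations can be bought at a
fixed price $C>0$, as in \cite[\S3.4.2]{GV}. From a point at distance $z\le2$ from
the target, the remaining travel time under any strategy is at least
$2z-\min\{T_R,z\}$, with equality on a shortest path. Since the mode process is
uncontrolled, no strategy survives with higher probability than a rover on constant
terrain $\min\theta$. By \eqref{eq:stab}, no strategy on our maps saves more than
$O(n^{-2})$ in expected travel time over a shortest path. For large $n$ this is less
than $C$, so buying a first observation is never optimal.
\end{rem}

\begin{rem}[Terrain-dependent wear]\label{rem:wear}
The conclusion of \cite{GV} asks about the opposite situation, with switching rates
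$\lambda_i\theta(\x)$ and breakdown rates $\gamma_i$. For $M\ge3$ and rates outside
an algebraic hypersurface, Theorems~\ref{thm:time} and~\ref{thm:plans}(a) hold in
that model with $M-2$ in place of $M-1$.

Indeed, $G$ is unchanged, and $B$ is replaced by the matrix $\tilde B$ obtained by
padding $\Lambda$ with zeros. Upper triangular matrices whose last two rows vanish
form an ideal that contains $\tilde B$. We therefore remove the entry $(M,M+1)$ from
$\fn$, reduce $D$ by one, and use the diagonal of $\tilde B$ in the definitions of
$\fg$ and $\Phi$. In Proposition~\ref{prop:generic}, we get
$\tilde\beta_{ij}=-\beta_{ij}$ for $i<j\le M$, because $G-B-\tilde B$ annihilates the
first $M$ columns of $V$. For $i<M$, we get
$\tilde\beta_{i,M+1}=\lambda_i(\gamma_{i+1}^{-1}-\gamma_i^{-1})+O(|\lambda|^2)$ as
$\lambda\to0$. None of these functions vanishes identically. Estimate
\eqref{eq:stab} holds with a different constant. The rest of the argument applies to
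vectors $\ba$ whose last coordinate is zero.
\end{rem}

\section{Numerical Method}\label{sec:numerics}

As in \cite{SS}, we represent the value function by finite sets of vectors $\alpha$
of mode-dependent costs. Pruning such a set with error $\eta$ leaves about
$\eta^{-M/2}$ vectors. If we pruned at each of $1/\eps$ time steps, we would need
$\eta=\eps^2$, and the exponent would be $M$. We instead prune only $\eps^{-1/\kappa}$
times, for a large constant $\kappa$. Between prunings we use a library of short
paths, whose size has an exponent independent of $M$. The bound on that size comes
from an expansion in iterated sums, of the kind used in high-order schemes for
control-affine systems \cite{GK}.

Fast pruning algorithms are due to Chan \cite{Chan} and to Arya, da Fonseca and Mount
\cite{AFM}. We need only the following weak form. Appendix~\ref{app:prune} verifies
it in terms of bit operations.

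\begin{lemma}\label{lem:prune}
Let $\mathcal S\subset[0,O(1)]^M$ be a nonempty set of rational points with
$\eta^{-O(1)}$ bits each. In time $O(|\mathcal S|+\eta^{-M/2})\,\eta^{-O(1)}$, with
an absolute constant in the last exponent, one can compute a set $\mathcal S'$ of
$O(\eta^{-M/2})$ nonnegative points with $O(\log(1/\eta))$ bits each such that
\[
\min_{\alpha\in\mathcal S'}\br\cdot\alpha
=\min_{\alpha\in\mathcal S}\br\cdot\alpha+O(\eta)\qquad\text{for all }|\br|\le1 .
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
For every fixed rover, one can compute $w(\x_0,\be_1)$ to within $\eps$, together
with an $\eps$-optimal trajectory, on all maps satisfying Assumption~\ref{a:map} in
time
\[
O\Bigl(N^{O(1)}\,\eps^{-M/2-O(M/\log M)}\Bigr).
\]
The constants in the exponents are absolute.
\end{theorem}
\begin{proof}
Fix an integer $\kappa\ge1$. Let $\tau$ be a power of $1/2$ such that
$h=\tau^\kappa=\Theta(\eps)$, with a sufficiently small implied constant.

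\textbf{Discretization.} Subdivide the triangles into pieces of diameter at most
$h^2$, and let $\mathcal V$ be the set of the $O(Nh^{-4})$ resulting vertices. Using
the visibility graph, compute the distances between them to within $h^2$. Allow a
step from $v\notin\Gamma$ to $v'$, possibly equal to $v$, if the computed distance is
at most $h+3h^2$. From $v\in\Gamma$, allow only the step to itself.

By \eqref{eq:r} and \eqref{eq:J}, the row vector consisting of $\br$ and the
accumulated cost evolves with generator
\[
A(\x)=\begin{pmatrix}\Lambda-\theta\diag(\bgamma)&\one+2z\theta\bgamma\\0&0
\end{pmatrix}=A_0+\theta(\x)A_1+z(\x)\theta(\x)A_2,
\]
where $A_0,A_1,A_2$ depend only on the rover. Put $F_v=I+hA(v)$ for $v\notin\Gamma$,
with the two coefficients replaced by nonnegative multiples of $h$ that are within
$O(h)$ of them. Put $F_v=I$ for $v\in\Gamma$. The matrix of a walk $v_0,\dots,v_j$ is
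$F_{v_0}\cdots F_{v_{j-1}}$. For small $h$ it has the form
\begin{equation}\label{eq:form}
\begin{pmatrix}Q&\mathbf c\\0&1\end{pmatrix},\qquad
Q\text{ substochastic},\quad 0\le c_i=O(jh).
\end{equation}
We call $c_1$ the cost of the walk.

The least cost of a walk of $4/h$ steps from $\x_0$ to $\Gamma$ is
$w(\x_0,\be_1)+O(h)$. To see this, take a trajectory with $T_G\le4$, as permitted by
Lemma~\ref{lem:horizon}, and let it rest at its endpoint. Sample it at multiples of
$h$ and round to vertices, keeping points of $\Gamma$ in $\Gamma$. Since $A$ is
Lipschitz with respect to $\dist$, Euler's method has error $O(h)$. Stopping at the
first vertex in $\Gamma$ can only lower the cost. Conversely, a walk can be followed
by spending time $h+4h^2$ on each step, which changes its cost by $O(h)$.

\textbf{A library of short walks.} Expand the matrix of a walk with at most $\tau/h$
steps as a noncommutative polynomial in $A_0,A_1,A_2$. The terms of degree at least
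$2\kappa$ have total norm $O(\tau^{2\kappa})=O(h^2)$. There are $(9^\kappa-1)/2$
words of lower degree, and their coefficients are $O(1)$. Rounding these coefficients
to multiples of $h^2$ shows that all such matrices lie in $O(h^{-9^\kappa})$ cells of
the grid with spacing $h^2$ in matrix space.

For $j=1,\dots,\tau/h$ and each pair of endpoints, extend the stored walks of length
$j-1$ by one step and keep one walk per cell. Each extension multiplies the previous
error by $1+O(h)$, and each selection adds $O(h^2)$. So every walk of length $\tau/h$
has a stored substitute with the same endpoints whose matrix differs by $O(\tau h)$.
Restricting to concatenations of $4/\tau$ stored walks therefore changes the least
cost by $O(h)$.

\textbf{Backward recursion.} Put $\eta=\tau h$. Let $\mathcal S_{4/\tau}(v)=\{0\}$
for $v\in\Gamma$, and let this set be empty otherwise. To obtain $\mathcal S_i(v)$,
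form all vectors $\mathbf c+Q\alpha$, where $(Q,\mathbf c)$ belongs to a stored walk
of length $\tau/h$ from $v$ to some $v'$ and $\alpha\in\mathcal S_{i+1}(v')$. If
there are any, apply Lemma~\ref{lem:prune} to them. By \eqref{eq:form}, the largest
coordinate grows by $O(\tau)$ per stage, so all these sets remain bounded.

Let $W_i(v,\br)=\min_{\alpha\in\mathcal S_i(v)}\br\cdot\alpha$, with
$\min\emptyset=+\infty$. For every subprobability vector $\br$,
\begin{equation}\label{eq:bellman}
W_i(v,\br)=\min_{v',\,(Q,\mathbf c)}
\bigl\{\br\cdot\mathbf c+W_{i+1}(v',\br Q)\bigr\}+O(\eta),
\end{equation}
and $\br Q$ is again a subprobability vector. The errors add up to
$O(\eta/\tau)=O(h)$, so $W_0(\x_0,\be_1)=w(\x_0,\be_1)+O(h)$. Choosing minimizers in
\eqref{eq:bellman} forward in time gives a walk, and hence a trajectory, with that
cost up to $O(h)$.

\textbf{Computational cost.} All numbers have $h^{-O(1)}$ bits. There are
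$O(|\mathcal V|/\tau)$ prunings, each applied to
$O(|\mathcal V|\,h^{-9^\kappa}\eta^{-M/2})$ vectors. Since $\eta=h^{1+1/\kappa}$, the
total time, including the construction of the library, is $O(N^{O(1)}\eps^{-e})$ with
\[
e=\frac M2\Bigl(1+\frac1\kappa\Bigr)+9^\kappa+O(1).
\]
Take $\kappa=\max\{1,\lfloor\log_{81}M\rfloor\}$, so that $9^\kappa=O(\sqrt M)$.
\end{proof}

The same proof applies to the model of Remark~\ref{rem:wear}, whose generator is also
a combination of three fixed matrices.

\section{Conclusion}\label{sec:conclusion}

The restriction on termination rates in \cite{GV} is essential. For a nondegenerate
rover, multiplying the mode-dependent breakdown rates by one nearly constant function
of position makes the number of necessary plans grow like $\eps^{-(M-1)/2}$, up to
logarithms, in the worst case. Under SETH, the optimal exponent of $1/\eps$ in the
running time lies between $(M-1)/2$ and $M/2+O(M/\log M)$. A belief grid can thus be
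improved by a factor of two in the exponent, and asymptotically by no more.

These statements are asymptotic in $\eps$ for a fixed rover, and we have not
estimated how their constants depend on $M$. The algorithm establishes an exponent
and has not been tested in practice. The hard maps have a growing number of obstacles
and many nearly tied routes, so they say nothing about a fixed map or about typical
terrain. It would be useful to find geometric conditions under which a
low-dimensional summary of the belief is enough. We also do not know whether the term
$O(M/\log M)$ can be replaced by a constant.

\appendix
\section{Pruning with Bit Operations}\label{app:prune}

We prove Lemma~\ref{lem:prune}. The argument combines known ideas: the nearest-point
construction of Dudley and of Bronshteyn and Ivanov (see \cite{AHV}), and evaluation
on a grid by Chinese remaindering, as in \cite{Chan,KU}.

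\textbf{The set $\mathcal S'$.} Let $E=\lceil\eta^{-1/2}\rceil$. At a cost of
$O(\eta)$, we may assume that $\mathcal S$ consists of distinct points $a/E^2$, where
$a$ is a nonnegative integer vector. Consider the points $y_j=j/E-\one$ for
$j\in\{0,\dots,O(E)\}^M$. They form a grid that covers the unit neighborhood of
$\mathcal S$. Let $\alpha_j$ be the centroid of the points of $\mathcal S$ nearest to
$y_j$, and let $\mathcal S'=\{\alpha_j\}$. This set lies in the convex hull of
$\mathcal S$, which gives one of the two required inequalities.

For the other, let $|\br|=1$ and let $\alpha^*$ minimize $\br\cdot\alpha$ on
$\mathcal S$. Choose $j$ so that $\alpha^*-y_j=\br+\chi$ with $|\chi|=O(1/E)$. By
convexity, $|\alpha_j-y_j|\le|\alpha^*-y_j|$. Squaring this inequality and writing
$\Delta=\alpha_j-\alpha^*$, we get
\[
2\,\br\cdot\Delta\le-2\chi\cdot\Delta-|\Delta|^2\le|\chi|^2=O(\eta).
\]

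\textbf{Computing the centroids.} The points nearest to $y_j$ are those that maximize
$c_a+2E\,a\cdot j$, where $c_a=c-|a|^2-2E^2a\cdot\one$ and the integer $c=O(E^4)$
makes every $c_a$ nonnegative. For the weights $\omega_a=1$ and for each choice
$\omega_a=a_i$, put
\[
\Psi(j)=\sum_a\omega_a\,b^{\,c_a+2E\,a\cdot j},
\]
where the base $b$ exceeds each total weight and has $O(\log E)$ bits. With unit
weights, the leading base-$b$ digit counts the maximizers. With weights $a_i$, the
digit in the same position is the sum of their $i$th coordinates. It is therefore
enough to compute $\Psi(j)$ for all $j$.

These integers have $O(E^4\log E)$ bits, so they are determined by their residues
modulo the primes $p=O(E^5)$. For each $p$, the number $\Psi(j)$ is congruent to the
integer
\[
\Psi_p(j)=\sum_a\bigl(\omega_ab^{c_a}\bmod p\bigr)\prod_{i=1}^MX_{a,i}^{\,j_i},
\qquad X_{a,i}=b^{2Ea_i}\bmod p .
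\]
This integer has only $O(E\log E)$ bits. It is thus determined by its residues modulo
the primes $p'=O(E\log E)$. For each $p'$, add up the coefficients in a table indexed
by $(X_{a,1},\dots,X_{a,M})\bmod p'$. Then replace one index at a time, summing over
$X_i$ against $X_i^{j_i}$ for every $j_i$. This yields $\Psi_p(j)\bmod p'$ for all
$j$ in $O((E\log E)^{M+1})$ further operations. Summing over $p$ and $p'$, the total
time is $O(|\mathcal S|+E^M)\,E^{O(1)}$. \qed

\end{document}
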